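# ON THE OPTIMALITY OF QUADRATIC DETECTORS IN MINIMAX DETECTION OF GAUSSIAN STOCHASTIC SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract –** A Gaussian vector, whose covariance matrix is known only to lie in a given set, is tested against white Gaussian noise. The minimax detector is a Bayes test for a least favorable prior. We determine what is lost when one quadratic form, that is, one Gaussian likelihood ratio, is used instead. For sets defined by linear and spectral constraints that can be met with a margin, nothing is lost. We find their exact miss exponent at all false alarm levels, whether or not a least favorable matrix exists. For an arbitrary convex set of signal covariances with peak signal-to-noise ratio $B$, an explicit quadratic detector attains the fraction $1/\rho(B)$ of the minimax exponent, where $\rho$ is an explicit function. This fraction is exactly the limit of efficient detection: if one-way functions exist, no detector of polynomial complexity guarantees more.

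## 1. Introduction, Definitions and Main Results

We observe $y\in\mathbf R^n$ and test the hypotheses

$$\mathcal H_0:\ y\sim P=\mathcal N(0,I),\qquad \mathcal H_1:\ y\sim Q_V=\mathcal N(0,V),\quad V\in\mathcal M_n. \tag{1}$$

The densities of $P$ and $Q_V$ are $p$ and $q_V$. A Gaussian signal in white noise, with peak signal-to-noise ratio $B$, corresponds to the model

$$V=I+S,\qquad S\in\mathcal S_n\subseteq\{S:\ 0\le S\le BI\}. \tag{2}$$

A detector is a region $\mathcal D$ on which $\mathcal H_0$ is accepted. Its miss probability and the minimax miss probability at false alarm level $\alpha$ are

$$\beta(\mathcal D,\mathcal M_n)=\sup_{V\in\mathcal M_n}Q_V(\mathcal D),\qquad \beta(\alpha,\mathcal M_n)=\inf_{P(\mathcal D^c)\le\alpha}\beta(\mathcal D,\mathcal M_n).$$

In model (2) we write $\mathcal S_n$ in place of $\mathcal M_n$. We denote by $|\cdot|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ the determinant, the trace norm and the Frobenius norm of a matrix.

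A *quadratic detector* is a region $\mathcal D(A,\tau)=\{y:(y,Ay)\le\tau\}$ with $A$ symmetric. It is the likelihood ratio (LR) detector for $I$ against $(I-\theta A)^{-1}$, for small $\theta>0$. By Markov's inequality,

$$Q_V(\mathcal D(A,\tau))\le e^{\tau/2}\,|I+AV|^{-1/2}\qquad\text{if }V^{-1}+A>0. \tag{3}$$

Burnashev [1], following Zhang and Poor [2], asked when a set $\mathcal M_n$ can be replaced by one matrix $M$ without changing the exponent of $\beta$. The LR detector for $M\in\mathcal M_n$ achieves this if $V^{-1}+I-M^{-1}>0$ and $|I+V(I-M^{-1})|\ge e^{-o(n)}|M|$ on the whole set. The purpose of the replacement is to avoid the Bayes test.

However, a set as simple as "signal power at least $s$, peak at most $B$" may have no member that replaces it (Example 1). For such sets these results give neither the exponent nor the detector. We therefore ask directly how good one LR detector can be, and whether any other feasible detector is better.

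### 1.1. Kullback–Leibler distance

In model (2),

$$D(P\|Q_{I+S})=\operatorname{tr}\phi(S),\qquad \phi(s)=\tfrac12\Big[\ln(1+s)-\frac{s}{1+s}\Big].$$

This is the Stein exponent for a known matrix $S$. Under uncertainty, another function takes the place of $\phi$. For $0\le s\le B$ put

$$\ell(x,s)=\tfrac12\Big[\Big(1-\frac sB\Big)\ln(1+x)+\frac sB\ln(1+x+Bx)-x\Big],\qquad \psi(s)=\max_{x\ge0}\ell(x,s). \tag{4}$$

The maximum is attained at the nonnegative root of $(1+B)x^2+x=s$, namely

$$x(s)=\frac{2s}{1+\sqrt{1+4(1+B)s}}\in[0,1).$$

Differentiation shows that $\psi$ is increasing and $0<\psi''\le1/2$. Concavity of the logarithm gives

$$\ell(x,s)\le\tfrac12\big[\ln(1+x(1+s))-x\big]\le\phi(s),\qquad x\ge 0, \tag{5}$$

and $\psi(s)<\phi(s)$ for $0<s<B$. Both functions are equivalent to $s^2/4$ as $s\to0$. Hence

$$\rho(B)=\sup_{0<s\le B}\frac{\phi(s)}{\psi(s)}$$

is finite and greater than 1.

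### 1.2. Assumptions

For model (1), fix $0<a\le1\le b$ with $a<b$, and consider nonempty sets

$$\mathcal M_n=\big\{V:\ aI\le V\le bI,\quad \operatorname{tr}\,[F_j\chi(V)+f_j(V)]\le c_j,\ \ j=1,\dots,m\big\}. \tag{6}$$

Here $F_j$ are symmetric matrices and $\chi,f_j$ are continuous functions on $[a,b]$. These data and $m$ may depend on $n$. The main cases are $\chi(v)=v$ and $\chi(v)=\mathrm{const}/v$. The matrices $F_j$ need not commute, and the set need not be convex.

**I.** The functions $\chi,f_j$ are 1-Lipschitz, $\|F_j\|_1\le n$, and $\max_j\|F_j\|_2^2\,\ln(2m)=o(n^3)$.

**II.** There is $\sigma>0$ such that, for every $n$, some matrix $V$ satisfies (6) with $c_j-\sigma n$ in place of $c_j$ for all $j$.

Assumption I admits any $e^{o(n)}$ normalized constraints. It admits $e^{o(n^2)}$ of them if $-I\le F_j\le I$.

Two computational notions are also needed.

**Definition 1.** A family of convex compact sets is *tractable* if one algorithm, given the description of a set, a rational matrix $F$ and $\delta>0$, finds a member minimizing $\operatorname{tr}FS$ to within $\delta$. Its running time must be polynomial in $n$, $1/\delta$ and the input length.

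**Definition 2.** A sequence of detectors is *efficient* if it is computed by Boolean circuits of size polynomial in $n$ from polynomially many binary digits of the coordinates of $y$.

### 1.3. Main results

Let $r=\ln(1/\alpha)$. For $\lambda\in\mathbf R_+^m$ and $\mu>0$ put $F_\lambda=\sum\lambda_jF_j$, $f_\lambda=\sum\lambda_jf_j$, and

$$\Lambda_\mu(x,v)=\tfrac12\ln(1+xv)+\tfrac\mu2\ln(1-x/\mu),$$

$$h_{\lambda,\mu}(g)=\max_{-1/b<x<\mu}\ \min_{a\le v\le b}\big[\Lambda_\mu(x,v)+g\chi(v)+f_\lambda(v)\big]. \tag{7}$$

Let $x_{\lambda,\mu}(g)$ be a maximizer in (7). Define

$$\Gamma_n(\lambda,\mu)=\operatorname{tr}h_{\lambda,\mu}(F_\lambda)-\sum_j\lambda_jc_j-\mu r,\qquad \Gamma_n=\sup_{\lambda\ge0,\ \mu>0}\Gamma_n(\lambda,\mu).$$

The function $\Gamma_n(\lambda,\mu)$ is concave (Lemma 3).

**Theorem 1.** *Let $\mathcal M_n$ have the form (6).*

*(a) For all $n,\alpha,\lambda,\mu$, the quadratic detector with*

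$$A=x_{\lambda,\mu}(F_\lambda),\qquad \tau=2\mu r-\mu\ln|I-A/\mu|$$

*has false alarm probability at most $\alpha$ and miss probability at most $e^{-\Gamma_n(\lambda,\mu)}$.*

*(b) Under assumptions I and II, for any sequence $\alpha=\alpha_n$ with $\limsup\alpha_n<1$,*

$$\ln\beta(\alpha,\mathcal M_n)=-\Gamma_n+o(n).$$

*Thus one quadratic detector is asymptotically minimax.*

The level $\alpha_n$ may decrease exponentially, so the theorem gives the whole trade-off between the two error exponents.

The next result requires only convexity.

**Theorem 2.** *In model (2), let $\mathcal S_n$ be convex and compact. Let $\Psi=\min_{S\in\mathcal S_n}\operatorname{tr}\psi(S)$ be attained at $S^*$. Put $A=x(S^*)$, $\tau=\operatorname{tr}A+\sqrt{2\operatorname{tr}A^2/\alpha}$, and $\mathcal D=\mathcal D(A,\tau)$. Then $P(\mathcal D^c)\le\alpha$ and, with $\rho=\rho(B)$,*

$$\Psi-\sqrt{\frac{8\Psi}{\alpha}}\ \le\ -\ln\beta(\mathcal D,\mathcal S_n)\ \le\ -\ln\beta(\alpha,\mathcal S_n)\ \le\ \rho\Psi+2\sqrt{\frac{\rho\Psi}{1-\alpha}}+\ln\frac2{1-\alpha}.$$

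*For a tractable family and fixed $B$ and $\alpha$, an efficient quadratic detector with exponent at least $\Psi-O(1+\sqrt\Psi)$ can be constructed in polynomial time.*

The last theorem shows that the factor $\rho(B)$ cannot be improved by any efficient detector, quadratic or not. One-way functions are understood to be secure against circuits of polynomial size.

**Theorem 3.** *Fix $0<\alpha<1$, rational numbers $0<s<B$, and $\varepsilon>0$.*

*(a) Suppose that one-way functions exist. Then there are $c>0$ and a tractable family of convex sets $\mathcal S_n$ in model (2), with $n$ running through an infinite sequence, such that for large $n$*

$$-\ln\beta(\alpha,\mathcal S_n)\ge cn\,[\phi(s)-\varepsilon]. \tag{8}$$

*At the same time, every efficient sequence of detectors with $P(\mathcal D_n^c)\le\alpha$ satisfies, for large $n$,*

$$-\ln\beta(\mathcal D_n,\mathcal S_n)\le cn\,[\psi(s)+\varepsilon]. \tag{9}$$

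*(b) There are $c>0$ and a tractable family for which it is NP-hard to distinguish the sets satisfying (8) from those satisfying $-\ln\beta(\alpha,\mathcal S_n)\le cn[\psi(s)+\varepsilon]$.*

Choose $s$ with $\phi(s)/\psi(s)$ close to $\rho(B)$. If one-way functions exist, Theorems 2 and 3 show that **$1/\rho(B)$ is exactly the fraction of the minimax exponent that efficient detectors can guarantee on tractable convex sets, and a quadratic detector guarantees it.**

### 1.4. Inverse problem and related work

The inverse problem of [1] starts from a set and looks for a matrix that serves for all of it. Theorem 1 solves it for the sets (6) in the following sense: it supplies the matrix of an asymptotically minimax LR detector. That matrix need not belong to the set. The least favorable object is a random matrix with a fixed spectrum and random eigenvectors. No result of [1] is used in our proofs.

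For convex sets of *means*, a linear detector is minimax [3], and [4] extends this theory to several other observation schemes. Juditsky and Nemirovski [5] construct quadratic detectors for convex sets of covariances by convex programming, without a general guarantee of near-optimality. Theorems 1–3 provide such guarantees for a white null hypothesis, with sharp constants.

Computational limits of detection have been derived from the planted clique hypothesis [6] and, with precise error rates, from a low-degree conjecture [7]. Cryptographic separations for Stein exponents of simple hypotheses appear in [8]. The points of Theorem 3 are that the sets are convex and tractable, and that the constant equals the one in Theorem 2.

Several tools are borrowed. The function $J$ of Section 2 and the tilting in Lemma 2 are related to the rank-one spherical integrals of Guionnet and Maïda [9]. Section 4 uses lifted variables as in Sherali and Adams [10], and a conditioning argument in the spirit of [11]. Encoding labels by orthogonal directions is a familiar device in hardness proofs for norm maximization; see [12].

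Section 2 contains three lemmas. Theorems 1 and 2 are proved in Section 3, and Theorem 3 in Section 4. Stationary signals and examples are treated in Sections 5 and 6.

## 2. Auxiliary Lemmas with Proofs

### 2.1. A determinant inequality

**Lemma 1.** *Let a symmetric matrix $A$ and a matrix $V>0$ have orthonormal eigenvectors $u_i$ and $e_l$, with eigenvalues $x_i$ and $v_l$. Suppose that $1+x_iv_l>0$ for all $i,l$. Put $\omega_{il}=(u_i,e_l)^2$. Then $V^{-1}+A>0$ and*

$$\ln|I+AV|\ge\sum_{i,l}\omega_{il}\ln(1+x_iv_l).$$

*Proof.* Positivity follows from $\min_ix_i+\min_lv_l^{-1}>0$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$ for symmetric matrices [13, Sec. IX.3] gives

$$\operatorname{tr}e^{-t(A+V^{-1})}\le\sum_{i,l}\omega_{il}\,e^{-t(x_i+1/v_l)}.$$

The matrix $(\omega_{il})$ is doubly stochastic, and $\ln z=\int_0^\infty(e^{-t}-e^{-tz})\,dt/t$. Therefore $\ln|A+V^{-1}|\ge\sum\omega_{il}\ln(x_i+1/v_l)$. It remains to add $\ln|V|=\sum\omega_{il}\ln v_l$. $\square$

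### 2.2. Random rotations

For a probability law $\nu$ on $[a,b]$ and $w>0$ define

$$J(w,\nu)=\sup_{x>-1/b}\ \tfrac12\Big[\int\ln(1+xv)\,\nu(dv)-xw\Big].$$

This function is nonnegative and jointly convex. It vanishes when $w$ is the mean of $\nu$.

For $w\in[a,b]$ it is also bounded and uniformly continuous, with the Kantorovich distance on laws. Indeed, the supremum may be restricted to $x\le1/a$. Restricting it further to $x\ge-(1-\eta)/b$ changes it by at most $\eta/2$, and makes it Lipschitz in $(w,\nu)$.

In model (2) we take $a=1$ and $b=1+B$. Then $J(1,\nu)=\psi(s)$ for the law $\nu$ on $\{1,1+B\}$ with mean $1+s$.

Consider the following situation as $n\to\infty$.

- The space $\mathbf R^n$ is an orthogonal sum of $K=o(n)$ subspaces $E_k$ of dimensions $n_k$.
- A matrix $aI\le V_0\le bI$ preserves each $E_k$, and $\nu_k$ is the empirical law of its eigenvalues on $E_k$.
- $V=OV_0O^T$, where $O$ is Haar distributed on $\prod_kSO(E_k)$.
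- $\mathcal G_n$ is a set with $\Pr\{V\in\mathcal G_n\}\to1$, and $\bar q=\mathbf E[q_V\mid V\in\mathcal G_n]$.

**Lemma 2.** *Fix $\eta\in(0,1)$. Let $w_k\in[a,b]$ and $x_k\in[-(1-\eta)/b,\,1/a]$ satisfy*

$$\sum_kn_k|w_k'-w_k|=o(n),\qquad w_k'=\int\frac{v}{1+x_kv}\,\nu_k(dv). \tag{10}$$

*Put $W=\bigoplus_kw_kI_{E_k}$. Then for every $\varepsilon>0$,*

$$Q_W\Big\{\ln\frac{\bar q}{q_W}\ge-\sum_kn_kJ(w_k,\nu_k)-\varepsilon n\Big\}\to1.$$

*Proof.* The matrix $A=\bigoplus x_kI_{E_k}$ commutes with $O$. Hence

$$\tilde q(y)=\bar q(y)\,|I+AV_0|^{1/2}e^{-(y,Ay)/2} \tag{11}$$

is a probability density. It is the conditional average of the Gaussian densities with covariances $(V^{-1}+A)^{-1}$, whose eigenvalues lie in $[a/2,\,b/\eta]$.

First let $y'$ be drawn from the same mixture without conditioning. Its components $y_k'\in E_k$ have independent uniform directions, which are independent of their lengths. The variable $|y_k'|^2$ has mean $n_kw_k'$ and variance $O(n_k)$. Therefore

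$$\mathbf E\Big(|y_k'|-\sqrt{n_kw_k'}\Big)^2\le\frac{\operatorname{Var}|y_k'|^2}{n_kw_k'}=O(1).$$

The same holds for $y\sim Q_W$, with $w_k$ in place of $w_k'$. Give $y$ and $y'$ the same directions. Then

$$\mathbf E|y-y'|^2=O\Big(K+\sum_kn_k|w_k'-w_k|\Big)=o(n).$$

Conditioning changes the law of $y'$ by $o(1)$ in total variation. So there is a coupling of $y\sim Q_W$ and $y'\sim\tilde q$ with $|y-y'|=o(\sqrt n)$ in probability.

We have $\Pr\{\tilde q(y')<q_W(y')/n\}\le1/n$. Also, the gradient of $\ln(\tilde q/q_W)$ at any point $z$ has length at most $3|z|/a$. Hence $\ln(\tilde q/q_W)(y)\ge-o(n)$ in probability.

Finally, $(y,Ay)=\operatorname{tr}AW+o(n)$ in probability, and $\frac12[\ln|I+AV_0|-\operatorname{tr}AW]\le\sum n_kJ(w_k,\nu_k)$. The claim follows from (11). $\square$

To verify that $\Pr\{V\in\mathcal G_n\}\to1$ we shall use [14, Theorem 5.17]. Let $H$ be a function of independent Haar matrices in groups $SO(n_k)$ with $n_k\ge n_*$, and let $H$ be $L$-Lipschitz in the Frobenius norm. Then

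$$\Pr\{H\ge\mathbf EH+t\}\le\exp\{-(n_*-2)t^2/(24L^2)\}. \tag{12}$$

### 2.3. Duality

A *configuration* consists of an orthonormal basis $u_i$, laws $\nu_i$ on $[a,b]$, and numbers $w_i\in[a,b]$, for $i=1,\dots,n$. Its *cost* is $\sum_iJ(w_i,\nu_i)$. Put

$$X=\sum_i\Big(\int\chi\,d\nu_i\Big)u_iu_i^T,\qquad d(w)=\tfrac12(w-1-\ln w).$$

The configuration is *feasible* if

$$\operatorname{tr}F_jX+\sum_i\int f_j\,d\nu_i\le c_j\quad(j=1,\dots,m),\qquad \sum_id(w_i)\le r. \tag{13}$$

Each $V\in\mathcal M_n$ gives a feasible configuration: take its eigenbasis, point masses at its eigenvalues, and $w_i=1$.

Two configurations can be *mixed* with weights $\theta$ and $1-\theta$. Take an eigenbasis $u_l''$ of $\theta X+(1-\theta)X'$ and put

$$(w_l'',\nu_l'')=\theta\sum_i(u_l'',u_i)^2(w_i,\nu_i)+(1-\theta)\sum_i(u_l'',u_i')^2(w_i',\nu_i').$$

Then $X''=\theta X+(1-\theta)X'$ and $\sum\nu_l''=\theta\sum\nu_i+(1-\theta)\sum\nu_i'$. So the first $m$ left-hand sides in (13) are averaged exactly. By convexity, the cost and $\sum d(w_l'')$ do not exceed the corresponding averages.

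**Lemma 3.** *The function $\Gamma_n(\lambda,\mu)$ is concave, and $\Gamma_n$ is the minimal cost of a feasible configuration.*

*Proof.* Consider the vectors that dominate coordinatewise the cost and the left-hand sides of (13) for some configuration. They form a closed set by compactness, and a convex set by mixing. By the separation theorem, the minimal cost equals the supremum over $\lambda\ge0$, $\mu\ge0$ of the minimal Lagrangian. By continuity we may take $\mu>0$. It suffices to show that the minimal Lagrangian is $\Gamma_n(\lambda,\mu)$.

For a fixed basis the minimization splits over $i$. With $g=(u_i,F_\lambda u_i)$, we must minimize

$$J(w,\nu)+\mu d(w)+\int(g\chi+f_\lambda)\,d\nu. \tag{14}$$

The convex functions $J(\cdot,\nu)$ and $d$ have their minima in $[a,b]$. So $w$ may be allowed to range over $(0,\infty)$. For $x<\mu$,

$$\min_{w>0}\,[\mu d(w)-xw/2]=\tfrac\mu2\ln(1-x/\mu).$$

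Fenchel duality in one variable therefore gives

$$\min_w\,[J(w,\nu)+\mu d(w)]=\sup_{-1/b<x<\mu}\int\Lambda_\mu(x,v)\,\nu(dv).$$

The integral is concave in $x$, and it is affine and continuous on the compact convex set of laws $\nu$. By the minimax theorem, the minimum of (14) is $h_{\lambda,\mu}(g)$.

In particular, $h_{\lambda,\mu}$ is concave in $g$, being a minimum of affine functions. Hence $\sum_ih_{\lambda,\mu}((u_i,F_\lambda u_i))\ge\operatorname{tr}h_{\lambda,\mu}(F_\lambda)$, with equality for an eigenbasis of $F_\lambda$. $\square$

## 3. Proofs of Theorem 1 and Theorem 2

### 3.1. Upper bound for the miss probability

We prove Theorem 1(a). By Markov's inequality,

$$P\{(y,Ay)>\tau\}\le e^{-\tau/(2\mu)}|I-A/\mu|^{-1/2}=\alpha.$$

Let $g_i$ be the eigenvalues of $F_\lambda$. The eigenvalues of $A$, in the same basis, are $x_i=x_{\lambda,\mu}(g_i)$. For $V\in\mathcal M_n$, relations (3), (7) and Lemma 1 give

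$$\begin{aligned}-\ln Q_V(\mathcal D)&\ge\sum_{i,l}\omega_{il}\Lambda_\mu(x_i,v_l)-\mu r\\&\ge\sum_{i,l}\omega_{il}\big[h_{\lambda,\mu}(g_i)-g_i\chi(v_l)-f_\lambda(v_l)\big]-\mu r\\&=\operatorname{tr}h_{\lambda,\mu}(F_\lambda)-\operatorname{tr}[F_\lambda\chi(V)+f_\lambda(V)]-\mu r\ \ge\ \Gamma_n(\lambda,\mu).\qquad\square\end{aligned}$$

### 3.2. Lower bound for the miss probability

We prove Theorem 1(b) by turning an optimal configuration into a random member of $\mathcal M_n$. Fix $\varepsilon\in(0,1)$, and then a sufficiently small $\eta>0$. Constants $C$ depend only on $a$ and $b$.

*Step 1: a margin.* Mix an optimal configuration with that of the matrix from assumption II, giving the latter weight $\varepsilon$. The result is feasible, satisfies the first $m$ constraints with margin $\varepsilon\sigma n$, and has cost at most $\Gamma_n+C\varepsilon n$. Below, $X$ denotes its matrix.

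*Step 2: the variances.* If $r\le\sqrt n$, replace every $w_i$ by 1. Since $\sum(w_i-1)^2\le Cr$, the average change is $o(1)$. If $r>\sqrt n$, replace $w_i$ by $(1-\eta)w_i+\eta$. By convexity we then have $\sum d(w_i)\le(1-\eta)r$.

*Step 3: the blocks.* By assumption I, there is a sequence $n_*\to\infty$ with $n_*=o(n)$ and

$$\max_j\|F_j\|_2^2\,\ln(2m)=o(n^2n_*). \tag{15}$$

Divide the indices into at most $1+C/\eta$ classes, within each of which $\int\chi\,d\nu_i$ varies by at most $\eta$.

For each class of size $n_k\ge n_*$, let $E_k$ be the span of its vectors $u_i$. Let $(w_k,\nu)$ be the average of $(w_i,\nu_i)$ over the class. Averaging preserves $\sum\nu_i$ and increases neither the cost nor $\sum d(w_i)$.

Let the eigenvalues of $V_0$ on $E_k$ be the quantiles of $(1-\eta)\nu+\eta\delta_b$ at the levels $1/n_k,2/n_k,\dots,1$. Their empirical law $\nu_k$ is within Kantorovich distance $C(\eta+1/n_k)$ of $\nu$, and $\nu_k(\{b\})\ge\eta$.

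Because of this atom, the equation $\int v(1+xv)^{-1}\nu_k(dv)=w_k$ has a root $x_k>-1/b$. The root satisfies $1+x_kb\ge\eta b/w_k\ge\eta$ and $x_k\le1/w_k\le1/a$.

Each of the remaining $o(n)$ vectors $u_i$ forms a block of dimension one. On it we take $w_k=1$, $x_k=0$, and an eigenvalue $v\in[a,b]$ with $\chi(v)=\int\chi\,d\nu_i$.

Now $K=o(n)$ and (10) holds. By the uniform continuity of $J$,

$$\sum_kn_kJ(w_k,\nu_k)\le\Gamma_n+C\varepsilon n+o(n) \tag{16}$$

if $\eta$ is small enough.

*Step 4: membership.* Let $V=OV_0O^T$ as in Section 2.2. The matrix $\mathbf E\chi(V)=\bigoplus_k(\int\chi\,d\nu_k)I_{E_k}$ differs from $X$ by at most $C\eta$ in operator norm, for large $n$. By assumption I, uniformly in $j$,

$$\mathbf E\operatorname{tr}[F_j\chi(V)+f_j(V)]\le c_j-\varepsilon\sigma n+C\eta n+o(n)\le c_j-\varepsilon\sigma n/2.$$

The term $\operatorname{tr}f_j(V)$ is not random. The term $\operatorname{tr}F_j\chi(V)$ is a $C\|F_j\|_2$-Lipschitz function of the rotations in the large blocks. By (12), (15) and the union bound, $\Pr\{V\in\mathcal M_n\}\to1$.

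*Step 5: conclusion.* Let $P(\mathcal D^c)\le\alpha$, and let $W$ be as in Lemma 2. If $r\le\sqrt n$, then $W=I$ and $Q_W(\mathcal D)\ge1-\alpha$. If $r>\sqrt n$, the data processing inequality gives

$$(1-\eta)r\ge D(Q_W\|P)\ge r\,Q_W(\mathcal D^c)-\ln2.$$

In both cases $Q_W(\mathcal D)$ is bounded away from zero. Apply Lemma 2 with $\mathcal G_n=\mathcal M_n$. Together with (16), it gives

$$\ln\beta(\mathcal D,\mathcal M_n)\ge\ln\int_{\mathcal D}\bar q\,dy\ge-\Gamma_n-C\varepsilon n-o(n).$$

Since $\varepsilon$ is arbitrary, part (b) follows from this bound and part (a). $\square$

### 3.3. Proof of Theorem 2

The false alarm bound is Chebyshev's inequality.

The function $\ell$ is affine in $s$, so $\ell(x(s^*),s)=\psi(s^*)+\psi'(s^*)(s-s^*)$. Let $s_i^*$ and $s_l$ be the eigenvalues of $S^*$ and of $S\in\mathcal S_n$. Lemma 1 and (5) give

$$\tfrac12\big[\ln|I+A(I+S)|-\operatorname{tr}A\big]\ge\sum_{i,l}\omega_{il}\,\ell(x(s_i^*),s_l)=\operatorname{tr}\psi(S^*)+\operatorname{tr}\big[\psi'(S^*)(S-S^*)\big]. \tag{17}$$

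The last term is nonnegative, because $S^*$ is a minimizer over a convex set.

For $0\le x\le1$ we have $\partial_x^2\ell\le-1/8$, and $\ell(0,s)=0$. Hence $\psi(s)\ge x(s)^2/16$, and so $\operatorname{tr}A^2\le16\Psi$. Now (3) and (17) give the first inequality of the theorem. The second is obvious.

For the third, put $D=\operatorname{tr}\phi(S^*)\le\rho\Psi$. Under $P$, the variable $\ln(p/q_{I+S^*})$ has mean $D$ and variance

$$\tfrac12\sum_i\Big(\frac{s_i^*}{1+s_i^*}\Big)^2\le2D.$$

With probability at least $(1+\alpha)/2$ it is therefore at most $D+2\sqrt{D/(1-\alpha)}$. Any region of level $\alpha$ meets this event in a set of $P$-measure at least $(1-\alpha)/2$. Integrating $q_{I+S^*}$ over that set gives the third inequality.

Finally, $\operatorname{tr}\psi(S)$ is convex and its gradient is $\frac12$-Lipschitz in the Frobenius norm. On a tractable set, the Frank–Wolfe method [15, Theorem 2] finds in polynomial time a member $S'$ with $\operatorname{tr}[\psi'(S')(S-S')]\ge-1$ for all $S\in\mathcal S_n$. Then $\Psi\le\operatorname{tr}\psi(S')\le\Psi+1$, and we use (17) with $S'$ in place of $S^*$. To allow for rounding, use the level $\alpha/2$ and reject $\mathcal H_0$ when $|y|^2>2n/\alpha$. On the remaining ball, polynomially many digits determine $(y,Ay)$ to within 1. $\square$

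## 4. Proof of Theorem 3

The matrices of our set have two parts. The first part is either close to $sI$ or may contain randomly rotated projectors. These two cases give the exponents $\phi(s)$ and $\psi(s)$. Whenever the first part is far from $sI$, the second part must contain a signal on one of few coordinate sets. An unrestricted detector can inspect all these sets. To an efficient detector they look random.

### 4.1. The construction

Take binary codes $\mathrm{Enc}:\{0,1\}^{N_0}\to\{0,1\}^N$, with $N_0\le N=O(N_0)$, which can be encoded and corrected from $2\gamma N$ errors in polynomial time. Here $\gamma>0$ is a fixed rational number [16]. We always take $N_0$ large.

Choose a rational $\delta>0$ and integers $t\ge2$ and $C_0$ such that

$$\delta^2+B^2\delta\le\varepsilon^2,\qquad(1-\gamma/2)^t\le\delta/2,\qquad C_0\ge2\phi(s)/\phi(\delta B/4).$$

Let $\kappa\le1$ be a power of $1/2$, to be chosen later. Put

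$$n_1=N^{t+2^t},\qquad L=C_0n_1/\kappa,\qquad n=n_1+L.$$

Then $c=n_1/n$ is a constant.

The construction depends on a set $\Theta\subseteq\{0,1\}^{N_0}$ and a map $G:\{0,1\}^{N_0}\to\{0,1\}^L$, both computable in polynomial time. For $e\in\{0,1\}^N$ define $Z(e)\in\{0,1\}^L$ as follows. If $e$ is within Hamming distance $\gamma N$ of $\mathrm{Enc}(\theta)$ for some $\theta\in\Theta$, put $Z(e)=G(\theta)$. Otherwise put $Z(e)=(1,\dots,1)$.

*The polytope.* Write $[N]=\{1,\dots,N\}$. The variables are $z\in[0,1]^L$ and numbers $\pi_T(u)\ge0$, for $T\in[N]^j$, $u\in\{0,1\}^j$ and $0\le j\le t$. Juxtaposition denotes concatenation, and $\bar e_i=1-e_i$. The polytope $\mathcal P$ is defined by $\pi_\varnothing(\varnothing)=1$ and, for all $T$ of length less than $t$ and all $u$, by the conditions

$$\pi_T(u)=\pi_{Ti}(u0)+\pi_{Ti}(u1)\qquad\text{for all }i\in[N],$$

$$z_l\ge\pi_T(u)-\frac1{\gamma N}\sum_{i=1}^N\pi_{Ti}(u\bar e_i)\qquad\text{for all }e,l\text{ with }Z_l(e)=1. \tag{18}$$

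Thus each $\pi_T$ is a probability distribution. The polytope is nonempty, since $z=(1,\dots,1)$ satisfies (18).

*The matrices.* Consider a grid $[N]^{2^t}$ whose axes are labeled by $u\in\{0,1\}^t$. Let $\mathcal C_u$ be the set of matrices $Y$, indexed by the points of the grid, such that:

- $0\le Y\le BI$;
- all diagonal entries are within $\delta$ of $s$;
- an off-diagonal entry vanishes unless its two points lie on a line parallel to the axis $u$.

For different $u$, the off-diagonal parts have disjoint supports. Define $\mathcal S_n$ as the set of all matrices

$$S=S'\oplus B\operatorname{diag}(z),\qquad S'=\bigoplus_{T\in[N]^t}\ \sum_u\pi_T(u)Y_{T,u},\qquad(\pi,z)\in\mathcal P,\quad Y_{T,u}\in\mathcal C_u.$$

The matrix $S'$ has size $n_1$. The set $\mathcal S_n$ is convex and compact, and $0\le S\le BI$ on it.

**Lemma 4.** *These sets form a tractable family.*

*Proof.* To minimize a linear function, first minimize over each $Y_{T,u}$. This is a bounded semidefinite program with the strictly feasible point $sI$. There remains a linear program over $\mathcal P$. By the ellipsoid method [17], it suffices to find a violated inequality (18) in polynomial time.

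Fix $T,u,l$. We must minimize $\sum_i\pi_{Ti}(u\bar e_i)$ over the strings $e$ with $Z_l(e)=1$. Choose each bit optimally, obtaining $e^0$. If $Z_l(e^0)=1$, we are done.

Otherwise, decoding finds a codeword within distance $\gamma N$ of $e^0$, and $Z_l=0$ on the whole ball of that radius about the codeword. Among the bits where $e^0$ agrees with the codeword, flip the cheapest ones until the distance becomes $\lfloor\gamma N\rfloor+1$. This gives the cheapest string outside the ball. It lies in no other such ball, since codewords are more than $4\gamma N$ apart. So it has $Z_l=1$ and is the required minimizer. $\square$

### 4.2. Unrestricted detectors

**Lemma 5.** *Suppose that $G(\theta)$ has at least $\kappa L/2$ ones for every $\theta\in\Theta$. Then (8) holds.*

*Proof.* We first show that every $S\in\mathcal S_n$ satisfies at least one of the conditions

$$\text{(i) }\ \|S'-sI\|_1\le\varepsilon n_1,\qquad\qquad\text{(ii) }\ z\ge\frac\delta4Z(e)\ \text{ for some }e.$$

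Call a pair $(T,u)$ of length less than $t$ *heavy* if $\pi_T(u)\ge\delta/2$. For such a pair put $m_i=\pi_{Ti}(u1)/\pi_T(u)$.

Suppose that some heavy pair has $N^{-1}\sum_i\min(m_i,1-m_i)\le\gamma/2$. Let $e_i$ be $m_i$ rounded to the nearest bit. Then (18) gives $z_l\ge\pi_T(u)/2$ whenever $Z_l(e)=1$, which implies (ii).

Otherwise, since $2m(1-m)\ge\min(m,1-m)$, every heavy pair satisfies

$$N^{-1}\sum_i\big[m_i^2+(1-m_i)^2\big]\le1-\gamma/2.$$

Put $R_j=N^{-j}\sum_{T\in[N]^j}\sum_u\pi_T(u)^2$. Pairs that are not heavy contribute at most $\delta/2$ to $R_j$. Hence

$$R_{j+1}\le(1-\gamma/2)R_j+\gamma\delta/4,\qquad\text{and so}\qquad R_t\le(1-\gamma/2)^t+\delta/2\le\delta.$$

The disjointness of the off-diagonal supports gives $\|S'-sI\|_2^2\le n_1(\delta^2+B^2R_t)\le\varepsilon^2n_1$. This implies (i).

Now consider the following coordinate sets $U$: the first $n_1$ coordinates, and the supports of the vectors $Z(e)$ among the last $L$ coordinates. There are at most $2^{N_0}+2$ of them. Accept $\mathcal H_0$ if

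$$\sum_{i\in U}y_i^2\le\#U+n^{2/3}\qquad\text{for all these }U.$$

The false alarm probability is at most $(2^{N_0}+2)\exp(-n^{1/3}/8)$. It tends to zero, because $n\ge N_0^6$.

In case (i), apply (3) to the first $n_1$ coordinates, with $A=xI$ and $x=s/(1+s)$. The function $s'\mapsto\ln(1+x(1+s'))$ is 1-Lipschitz and equals $\ln(1+s)$ at $s'=s$. So the miss probability is at most

$$\exp\{-n_1[\phi(s)-\varepsilon/2]+n^{2/3}\}.$$

In case (ii), the coordinates in the support $U$ of $Z(e)$ are independent, with variances at least $1+\delta B/4$. Also $\#U\ge C_0n_1/2$. By (3) again, the miss probability is at most

$$\exp\{-\#U\,\phi(\delta B/4)+n^{2/3}\}\le\exp\{-n_1\phi(s)+n^{2/3}\}.\qquad\square$$

### 4.3. The hidden alternatives

Let $\theta\in\Theta$ and $e^*=\mathrm{Enc}(\theta)$. Let $\pi_T$ be the point mass at the restriction $e^*_T$, and let $z=G(\theta)$. The right-hand side of (18) is then positive only if $u=e_T^*$ and $e$ is within distance $\gamma N$ of $e^*$. In that case $Z(e)=G(\theta)$. So this point belongs to $\mathcal P$.

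Consequently, $\mathcal S_n$ contains $S'\oplus B\operatorname{diag}G(\theta)$ whenever each block $T$ of $S'$ belongs to $\mathcal C_{e_T^*}$.

In block $T$, take the lines parallel to the axis $e_T^*$. Together they split $\mathbf R^{n_1}$ into $n_1/N$ subspaces of dimension $N$. On each subspace take $B$ times an independently rotated projector of rank $\lceil sN/B\rceil$. By (12), and since $n_1$ is polynomial in $N$, all diagonal entries are within $\delta$ of $s$ with probability tending to one.

Condition on this event and apply Lemma 2 with $w_k=1$ and $x_k=x(s)$. We obtain a mixture $\bar q_\theta$ of the densities $q_{I+S'}$, with admissible $S'$, such that on $\mathbf R^{n_1}$

$$P\big\{\ln(\bar q_\theta/p)\ge-n_1[\psi(s)+\varepsilon/4]\big\}\to1. \tag{19}$$

The convergence is uniform in $\theta$, since different $\theta$ differ only by a permutation of coordinates.

*Proof of part (b).* Given a Boolean formula, let $\Theta$ be its set of satisfying assignments, adding dummy variables to make $N_0$ large. Let $G\equiv0$ and $\kappa=1$. If $\Theta$ is empty, Lemma 5 gives (8). If $\theta\in\Theta$, the density $\bar q_\theta$, extended by white noise in the last $L$ coordinates, is a mixture of alternatives. By (19), $-\ln\beta(\alpha,\mathcal S_n)\le n_1[\psi(s)+\varepsilon]$. $\square$

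### 4.4. Efficient detectors

*Proof of part (a).* Let $p_0$ and $p_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1+B)$. Let $g_1$ be $p_1$ conditioned on $[-M,M]$, with $M$ an integer, and put

$$g_0=(p_0-\kappa g_1)/(1-\kappa).$$

For fixed $M$ and small $\kappa$, the function $g_0$ is a density with $1/2\le g_0/p_0\le2$. Moreover,

$$D(g_0\|p_0)\le\int\frac{(g_0-p_0)^2}{p_0}\le C_M\kappa^2.$$

On $[-M,M]$, the function $\ln(g_1/p_1)$ equals a constant $\vartheta_M$, and $\vartheta_M\to0$ as $M\to\infty$. Choose first $M$ and then $\kappa$ so that

$$C_0(2\vartheta_M+C_M\kappa)\le\varepsilon/4. \tag{20}$$

By [18], one-way functions yield polynomial-time generators of any polynomial output length, whose outputs are indistinguishable from uniform strings by circuits of polynomial size. Let each bit of $G(\theta)$ be the product of a separate group of $\log_2(1/\kappa)$ output bits of such a generator with seed $\theta$. For uniform $\theta$, the vector $G(\theta)$ is then indistinguishable from $L$ independent Bernoulli$(\kappa)$ bits.

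Let $\Theta$ consist of the seeds for which $G(\theta)$ has between $\kappa L/2$ and $2\kappa L$ ones. Counting ones is an efficient test, so $\Pr\{\theta\in\Theta\}\to1$. Lemma 5 gives (8).

For $Z\in\{0,1\}^L$, let $H_Z$ be the product law on $\mathbf R^n$ whose first $n_1$ coordinates are standard normal and whose last $L$ coordinates have densities $g_{Z_l}$. Since $(1-\kappa)g_0+\kappa g_1=p_0$, the average of $H_Z$ over independent Bernoulli$(\kappa)$ bits is exactly $P$.

Given $Z$, polynomially many digits of a sample from $H_Z$ can be generated in polynomial time, with exponentially small error in total variation. This is done by inverting the distribution functions. Hence efficient detectors $\mathcal D_n$ of level $\alpha$ satisfy

$$\mathbf E_\theta H_{G(\theta)}(\mathcal D_n)\ge1-\alpha-o(1).$$

Otherwise they would distinguish the generator from uniform bits. For large $n$, there is therefore $\theta\in\Theta$ such that $Z=G(\theta)$ satisfies $H_Z(\mathcal D_n)\ge(1-\alpha)/2$.

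Under $H_Z$, the sum $\sum_l\ln(g_{Z_l}/p_{Z_l})(y_{n_1+l})$ has independent bounded terms. By (20), its mean is at most

$$2\kappa L\vartheta_M+LC_M\kappa^2\le\varepsilon n_1/4.$$

So the sum is at most $\varepsilon n_1/2$ with probability tending to one.

The density $\bar q_\theta\otimes\prod_lp_{Z_l}$ is a mixture of alternatives from $\mathcal S_n$. By (19) and the last bound, its ratio to the density of $H_Z$ is at least $\exp\{-n_1[\psi(s)+3\varepsilon/4]\}$ on a set of $H_Z$-probability $1-o(1)$. Integrating over $\mathcal D_n$, we get

$$\beta(\mathcal D_n,\mathcal S_n)\ge\frac{1-\alpha}4\exp\{-n_1[\psi(s)+3\varepsilon/4]\}.$$

This proves (9). $\square$

*Remark.* The set $\mathcal S_n$ contains $sI\oplus0$: take uniform distributions $\pi_T$, $z=0$ and $Y_{T,u}=sI$. This matrix has Stein exponent $cn\,\phi(s)$. By (8), it replaces the whole set in the sense of [1], up to $\varepsilon$. By (9), no efficient detector realizes this replacement.

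## 5. Model (2) and Stationary Stochastic Signals

### 5.1. Linear constraints

**Corollary 1.** *In model (2), let $\mathcal S_n$ be defined by $0\le S\le BI$ and by linear inequalities satisfying assumptions I and II. For fixed $\alpha$,*

$$-\ln\beta(\alpha,\mathcal S_n)=\min_{S\in\mathcal S_n}\operatorname{tr}\psi(S)+o(n),$$

*and the detector of Theorem 2 is asymptotically minimax.*

*Proof.* Theorem 2 gives one inequality. For the other, take the eigenbasis of $S^*$, the laws on $\{1,1+B\}$ with means $1+s_i^*$, and $w_i=1$. This configuration is feasible and has cost $\operatorname{tr}\psi(S^*)$. Apply Lemma 3 and Theorem 1(b). $\square$

### 5.2. Stationary signals

Let $T_n(f)$ be the Toeplitz covariance matrix of a signal with spectral density $0\le f\le B$. For a known signal, the miss exponent per observation is $(2\pi)^{-1}\int\phi(f)\,d\omega$ [2].

Suppose now that each correlation is known only to within $\delta$, and exact stationarity is not assumed. Let $\mathcal S_n(\delta)$ consist of all matrices $0\le S\le BI$ whose entries differ from those of $T_n(f)$ by at most $\delta$.

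**Corollary 2.** *For fixed $\alpha$,*

$$\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\Big[-\frac1n\ln\beta(\alpha,\mathcal S_n(\delta))\Big]=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(f(\omega))\,d\omega,$$

*and the same holds with $\limsup$.*

So the exponent is discontinuous at $\delta=0$, unless $f\in\{0,B\}$ almost everywhere.

*Proof.* Multiply the entrywise constraints by $n$. Then assumptions I and II hold, with $m\le2n^2$ and $\sigma=\delta$, and Corollary 1 applies. Taking $S=T_n(f)$ and using Szegő's theorem [19] gives the upper bound.

For the lower bound, let $\psi^*(g)=\max_{0\le s\le B}[gs-\psi(s)]$, and let $g(\omega)$ be a real even trigonometric polynomial. The matrix $T_n(g)$ is banded. Hence, for $S\in\mathcal S_n(\delta)$,

$$\operatorname{tr}\psi(S)\ge\operatorname{tr}[T_n(g)S]-\operatorname{tr}\psi^*(T_n(g))\ge\frac n{2\pi}\int_{-\pi}^{\pi}[gf-\psi^*(g)]\,d\omega-C_g\delta n-o(n).$$

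Let $\delta\to0$, and then let $g\to\psi'(f)$ in $L^1$. $\square$

## 6. Examples

**Example 1.** In model (2), suppose only that $\operatorname{tr}S\ge ns$, where $0<s<B$. Since $\psi$ is convex and increasing, $S^*=sI$. By Corollary 1, the energy detector is asymptotically minimax, with exponent $n\psi(s)$.

If $B\le1$, then $\phi$ is convex on $[0,B]$. Every member of the set then has Stein exponent at least $n\phi(s)>n\psi(s)$. Thus no member replaces the set, although one LR detector is optimal.

**Example 2.** Let $aI\le M\le bI$ be a nominal matrix, and let $\delta>0$. Inside the band $aI\le V\le bI$, each of the following balls has the form (6) with $m=1$.

| Ball | $\chi(v)$ | $F_1$ | $f_1(v)$ |
|---|---|---|---|
| $\lVert V-M\rVert_2^2\le\delta n$ | $v$ | $-2M$ | $v^2$ |
| $D(Q_V\Vert Q_M)\le\delta n$ | $v$ | $M^{-1}/2$ | $-\frac12\ln v$ |
| $D(Q_M\Vert Q_V)\le\delta n$ | $1/v$ | $M/2$ | $\frac12\ln v$ |

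After rescaling by constants, assumptions I and II hold. The exact exponent is the supremum of a concave function of two scalar variables. The matrix $A$ of the optimal detector is a function of $M$.

**Example 3.** Numerically, $\rho(1)\approx1.10$ and $\rho(10)\approx2.3$. For large $B$, the factor $\rho(B)$ has order $B/\ln B$. Indeed, for $0\le x\le1$, formula (4) gives

$$\frac s{2B}\ln\Big(1+\frac{Bx}2\Big)-\frac{x^2}4\ \le\ \ell(x,s)\ \le\ \frac s{2B}\ln(1+B).$$

The right inequality at $s=1$ gives $\rho(B)\ge2\phi(1)B/\ln(1+B)$. The left inequality at $x=\frac14\min(s,\sqrt{s/B})$, together with $\phi(s)\le\frac12\min(s,s^2)$, gives $\rho(B)=O(B/\ln B)$.
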